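# The evaluation complexity of shortest paths for path functionals on graphs of treewidth $k$ and on planar graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far Cheng's extended Moore-Bellman-Ford algorithm can be improved. On a graph with $n$ vertices and $m$ roads, it finds single-source shortest paths for any conservative, order-preserving path functional with $O(mn)$ evaluations of the functional. We consider all deterministic algorithms that know the graph and may evaluate any path. Firstly, for $k\ge 64$, we construct graphs of treewidth at most $k$ that require $\Omega(mn^{1-104/k})$ evaluations. Secondly, we design an algorithm that uses $O(mn^{1-c/k})$ evaluations on every graph of treewidth at most $k$, for an absolute constant $c>0$. Thus, for $k\ge64$, the worst-case saving over Bellman-Ford is $n^{\Theta(1/k)}$, up to constant factors. Thirdly, we construct planar graphs that require $n^2/2^{O(\log^* n)}$ evaluations. It follows that a minor-closed class admits $O(n^{2-\varepsilon})$ evaluations for some $\varepsilon>0$ exactly when its treewidth is bounded.

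## 1 Introduction

Cheng [3] (2017) replaced the total weight of a path by an arbitrary path functional $f$, which gives the general single-source shortest path problem (GSSSP). When $f$ is conservative and order-preserving, his extended Moore-Bellman-Ford algorithm (EMBFA) solves GSSSP with $O(mn)$ evaluations of $f$.

For additive weights much better bounds are known. Chaudhuri and Zaroliagis [2] (2000) obtained linear time on graphs of bounded treewidth. Fakcharoenphol and Rao [5] (2006) obtained near-linear time on planar graphs. Hair et al. [7] (2026) obtained randomized time $m^{1+o(1)}$ on all graphs. The first two methods summarize a subgraph by the distances between its boundary vertices. A general functional has no such summary, since the best way across a subgraph depends on the value with which it is entered. So it is not clear whether small separators help with GSSSP at all.

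The closest lower bounds concern restricted algorithms. Markowsky and Tarjan [9] (1976) found graphs of bounded degree in which any vertex sequence containing every simple path has length $\Omega(n^2)$. Eppstein [4] (2023) proved that non-adaptive relaxation algorithms need $\Omega(mn/\log n)$ steps, and $\Omega(mn)$ steps when $m\ge n^{1+\varepsilon}$. Hu and Kozma [8] (2024) determined the deterministic constant for complete graphs. Atalig et al. [1] (2024) proved an $\Omega(n^3)$ bound on complete graphs for adaptive relaxation algorithms with three kinds of comparisons, and extended Eppstein's bounds to such algorithms. The bounds in [1,4] hold for additive weights and for randomized algorithms. Ours use non-additive functionals and concern deterministic algorithms, but they restrict neither the paths evaluated nor the use made of the values.

The present work determines how much separators help. Let $Q(G,s)$ be the worst-case number of evaluations made by the best deterministic algorithm for conservative, order-preserving functionals on $G$ with source $s$. We prove the following.

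- For $k\ge64$, $1\le d\le k/8$ and $n\ge50d$, some graph of treewidth at most $k$ with $m=\Theta(dn)$ roads has $Q=\Omega(mn^{1-104/k})$ (Theorem 2).
- Every graph of treewidth at most $k$ has $Q=O(mn^{1-c/k})$ (Theorem 3).
- Some planar graphs have $Q\ge n^2/2^{O(\log^*n)}$ (Theorem 4).

All hidden constants are independent of $k$ and $d$.

Several ingredients are known. An adversary that waits for the slower of several parts, and then continues through it, is standard in [1,4,8]. Hu and Kozma also compose gadgets recursively through networks of crossing wires, losing a constant factor at each level. Our gadgets can be visited repeatedly, which reduces the loss per level to a factor $1-O(1/k)$. Our algorithm uses Tarjan's subtree disassembly [11] and tree clusters in the style of Frederickson [6]. Its new feature is a schedule that favours paths which have stayed for a long time in the same pieces of the graph.

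Section 2 contains preliminaries. Section 3 states the problem and reduces lower bounds to a game. Section 4 gives the assembly of hard graphs and the new algorithm, and Section 5 analyses both. Section 6 treats planar graphs and minor-closed classes. Section 7 concludes.

## 2 Preliminaries

### 2.1 Conceptual framework

A graph is finite and directed, without loops or parallel arcs. As in [3], arcs are called *roads* and a *path* may repeat vertices. Treewidth and planarity refer to the underlying undirected graph. Logarithms have base 2, and $\log^*$ is the iterated logarithm.

Fix a source $s$. A *path functional* $f$ assigns a real number to every path from $s$, with value $0$ on the trivial path. We write $P+e$ for $P$ followed by the road $e$. The infimum of $f$ over the paths ending at $v$ is $m_f(v)$. A path attaining it is a *shortest path*.

### 2.2 Basic definitions

**Definition 1** ([3]). The functional $f$ is *conservative* if appending a cycle to a path never decreases its value. It is *order-preserving* (OP) if, for all paths $P,P'$ ending at the tail of a road $e$,
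$$f(P)<f(P')\Rightarrow f(P+e)<f(P'+e),\qquad f(P)=f(P')\Rightarrow f(P+e)=f(P'+e).$$

We use Corollary 2 of [3]: for conservative OP functionals, every reachable vertex has a shortest path, and every prefix of a shortest path is shortest.

**Definition 2.** In the *blocking game*, a position is a tree $T$ in $G$, directed away from $s$, together with a set of *closed* roads whose tails lie in $T$. All other roads are *open*. Initially $T=\{s\}$ and no road is closed. Builder and Blocker alternate, starting with Builder. In her turn Builder makes any finite number of the following moves.

- *Grow:* add to $T$ an open road $(u,v)$ with $u\in T$ and $v\notin T$.
- *Prune:* delete a leaf $v\ne s$. The tree road into $v$ becomes closed, and the roads out of $v$ become open.

In his turn Blocker either passes or closes one road that is not in $T$ and whose tail is in $T$.

The roads out of a vertex are open when it is added. So Blocker cannot interfere with a road that Builder uses only in the turn in which its tail is added.

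**Definition 3.** Let $\kappa,A$ be positive integers. A *$(\kappa,A)$-gadget* is a graph $H$ with distinct *entries* $a_1,\dots,a_\kappa$ and *exits* $z_1,\dots,z_\kappa$, together with a strategy of Builder for *visits* numbered $\kappa,\kappa-1,\dots,1$, made in this order. The strategy must work as follows in any graph containing $H$.

(i) Visit $i$ begins when $a_i$ is added to $T$. At that moment the only other vertices of $T$ in $H$ are on the paths left by the earlier visits.

(ii) For this visit Builder grows and prunes only inside $H$ and below $a_i$.

(iii) As long as Blocker has closed at most $Ai$ roads of $H$ since the visit began, Builder can *end* it in any turn she chooses. Then $a_i$ and its descendants form a path from $a_i$ to $z_i$, and $z_i$ has been added in that turn.

We call $Ai$ the *budget* of the visit. Builder can also *cancel* a visit by pruning its entry and all its descendants. This undoes every visit that was begun below that entry. By (ii), the gadgets concerned can then be used as if those visits had never begun.

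### 2.3 Basic propositions

**Proposition 1.** For every $d\ge1$ there is a $(d,d)$-gadget with $5d$ vertices and $5d^2$ roads. For $d=1$ it is planar, with its entry and exit on the outer face.

**Proof.** Take sets $U,W$ of sizes $d,2d$. Include all roads from the entries to $U$, from $U$ to $W$, and from $W$ to the exits. At the start of visit $i$, Builder attaches the $i$ unused vertices of $U$ to $a_i$. They have $i(d+i)>di$ roads to unused vertices of $W$, so one of these roads stays open within the budget. To end the visit she grows through it to $z_i$ and prunes the other $i-1$ vertices. The last assertion is clear. $\square$

**Proposition 2.** Gadgets can be combined as follows.

(i) *Merging.* Two $(\kappa,A)$-gadgets give a $(2\kappa,A)$-gadget, with $4\kappa$ new vertices and $8\kappa^2$ new roads.

(ii) *Pairing.* For $\kappa\ge2$, a $(2\kappa,A)$-gadget gives a $(\kappa-1,4A)$-gadget, with $\kappa-1$ new roads from exits to entries.

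(iii) *Chaining.* A $(\kappa,A)$-gadget gives a $(1,A\kappa(\kappa+1)/2)$-gadget, with $\kappa-1$ new roads from exits to entries.

**Proof.** (i) Add $2\kappa$ new entries, each with roads to all old entries. Add $2\kappa$ new exits, each with roads from all old exits. At the start of visit $r$, the two old gadgets have $i$ and $j$ visits left, where $i+j=r$. Builder at once begins the next visit in each one that has a visit left, and plays in both. She stops attending to a visit whose budget is exceeded.

After at most $Ar=Ai+Aj$ closures, at least one of the visits she began is within its budget. To end visit $r$, she cancels the other visit, if any, ends this one, and grows to the new exit $z_r$. Then $r-1$ old visits remain.

(ii) The new visit $i$ consists of the old visits $2i+2$ and $2i+1$, joined by a road $(z_{2i+2},a_{2i+1})$. Builder ends the first of them when its budget is reached, or earlier if she wants to end the new visit. In the same turn she begins the second. The combined budget is $A(4i+3)\ge4Ai$.

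(iii) Join all the visits in the same way. $\square$

In these strategies a new road is used only in the turn in which its tail is added. Builder may therefore ignore closures of new roads, and we assume that she does.

For a set $X$ of roads, a *boundary vertex* is a vertex incident with a road in $X$ and with a road outside $X$.

**Proposition 3.** Let $G$ have $n\ge2$ vertices, $m\ge n-1$ roads and treewidth at most $k$. Put $b=3(k+1)$ and $j^*=\lceil\log 2n\rceil$. There are nested partitions of the roads into *pieces of level* $j=1,\dots,j^*$, with a single piece of level $j^*$, such that every piece of level $j$

(i) has at most $b$ boundary vertices;

(ii) contains at most $10\cdot2^{j-i}$ pieces of level $i\le j$;

(iii) touches at most $2^j+b$ vertices and has at most $2^jm/n$ roads.

**Proof.** Take a tree decomposition of width at most $k$. By duplicating bags, assume that its tree has maximum degree at most 3, and that each vertex and each road is assigned to a node of its own whose bag contains it. Give these nodes weight $1$ and $n/m\le2$ respectively, and all other nodes weight $0$. The total weight is $2n$.

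A *cluster* is a connected set of nodes with at most three tree edges leaving it. Split a cluster of weight $\omega>2$ into a centroid node and at most three components of weight at most $\omega/2$. At most one component has four leaving edges. Split that one further at an edge which separates these four into two pairs. This gives at most five clusters, each of weight at most $\max(\omega/2,2)$. Continue recursively, starting from the whole tree.

The pieces of level $j$ are the road sets of the maximal clusters of weight at most $2^j$ in this hierarchy. A boundary vertex of a piece lies in a bag at one of the leaving edges. So does any vertex touched by the piece and assigned outside its cluster. This proves (i) and (iii).

For $a\ge1$, the clusters of weight in $(2^a,2^{a+1}]$ are pairwise disjoint. Hence a cluster of weight at most $2^j$ contains at most $2^{j-i+1}$ clusters of weight above $2^i$. Each has at most five children, which proves (ii). $\square$

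## 3 Problem

**Definition 4.** An algorithm knows $G$ and $s$. It may *evaluate* any path $P$ from $s$, and then receives the exact value $f(P)$. It must output a shortest path to every reachable vertex, for every conservative OP functional $f$. We write $Q(G,s)$ for the minimum, over deterministic algorithms, of the worst-case number of evaluations.

EMBFA shows that $Q(G,s)=O(mn)$. All our lower bounds come from the next theorem.

**Theorem 1.** If $G$ contains a $(1,A)$-gadget with entry $s$ and exit $z$, then $Q(G,s)\ge A$. This holds even if only a shortest path to $z$ is required.

**Proof.** (1) *Every finite play defines a functional.* Whenever a vertex is added to $T$, create a *token* at it. Number the tokens $0,1,2,\dots$ in order of creation, with token $0$ at $s$. A token dies when its vertex is pruned. A token created by growing along $e$ is a *child via $e$* of the current token at the tail of $e$. Each token has at most one child via $e$, because $e$ is closed when that child dies.

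For a road $e=(u,v)$ and a token $\alpha$ at $u$, let $g_e(\alpha)$ be the largest child via $e$ of any token $\alpha'\le\alpha$ at $u$. Put $g_e(\alpha)=-1$ if there is none. For a negative integer $x$ put $g_e(x)=x-1$. Then $g_e$ is non-decreasing.

Fix a strictly increasing map $\varphi:\mathbb R\to(0,1)$. Let $\lambda$ and $f$ be $0$ on the trivial path, and define
$$\lambda(P+e)=g_e(\lambda(P)),\qquad f(P+e)=-\lambda(P+e)+\varphi(f(P)).$$
Then $\lfloor f(P)\rfloor=-\lambda(P)$. So $f(P+e)$ is a strictly increasing function of $f(P)$, and $f$ is OP.

To see that $f$ is conservative, imagine deleting the final tree leaf by leaf, with $s$ last. Let $\delta(\alpha)$ be the time of death of $\alpha$. At each vertex, $\delta$ is strictly increasing in $\alpha$. A child dies before its parent. Hence $\delta(g_e(\alpha))<\delta(\alpha)$ whenever $g_e(\alpha)$ is a token. Also, once $\lambda$ is negative it decreases at every step. It follows that appending a cycle strictly decreases $\lambda$, and so strictly increases $f$.

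(2) *Evaluations are moves of Blocker.* Suppose the algorithm evaluates $P$. If $P$ is a path of $T$, Blocker passes. Otherwise he closes the first road $e$ of $P$ that is not in $T$. We answer with the value given by the play so far. We claim that no continuation of the play changes this value.

On each prefix of $P$ lying in $T$, the value of $\lambda$ is the living token at its end, now and later. Let $\alpha$ be the living token at the tail of $e$. It will get no new child via $e$, and all smaller tokens at its vertex are dead. Thus $g_e(\alpha)$ is final, and it is either a dead token or negative.

Dead tokens have only dead children and get no new ones. So each remaining step of $P$ again gives a final value that is dead or negative. The values of $\lambda$ on the prefixes determine $f(P)$, which proves the claim.

(3) *The bound.* Let Builder follow the strategy of the gadget. If the algorithm makes $A$ evaluations, stop the play. By (1) and (2) it makes these evaluations on a valid functional.

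Otherwise it outputs a path $P$ to $z$ after fewer than $A$ evaluations. Evaluate $P$ as well. Builder is still within her budget, so she can now end the visit. This creates a token at $z$ larger than $\lambda(P)$. The tree path to $z$ then has a smaller value than $P$, so the output is wrong. $\square$

## 4 Algorithms

The first procedure builds the hard graphs.

**Gadget Assembly (GA)**

**Input:** a $(d,A)$-gadget $H_0$, and integers $h\ge0$ and $K\ge\max(d,8)$.

**Output:** a gadget with one visit.

**Process:**

1. Put $\kappa_0=d$ and $c_j=\min(K,\,8d\cdot2^{j/3})$.
2. For $j=0,\dots,h-1$, merge two copies of $H_j$, which has $\kappa_j$ visits. If $2\kappa_j>c_j$, also apply pairing. Call the result $H_{j+1}$.
3. Apply chaining to $H_h$ and output the result.

The second procedure solves GSSSP. It keeps a tree $T$ rooted at $s$, and for each vertex $v$ the best value $D[v]$ found so far. Write $P_T[u]$ for the tree path to $u$. A road $(u,v)$ is *pending* if $u\in T$ and the road has not been examined since $u$ last entered $T$.

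To *examine* a pending road $(u,v)$, evaluate $P_T[u]+(u,v)$. If the value is below $D[v]$, do the following.

- If $v\in T$, remove $v$ and all its descendants from $T$. They keep their $D$-values.
- Attach $v$ to $u$, and set $D[v]$ to the new value.

Since $f$ is conservative, such a vertex $v$ is never an ancestor of $u$.

Tree roads and pending roads are called *live*. A live road *follows* the tree road entering its tail. The *lineage* of a live road $(u,v)$ is $P_T[u]+(u,v)$. The *waiting interval* of a live road starts when its tail last entered $T$. It lasts until the road was examined, or until the present if it is still pending. Along a lineage these intervals are consecutive and start at time zero.

Use the pieces of Proposition 3, and put
$$q=2^{11},\qquad J=2000q^2b,\qquad L=J+11,\qquad B=2^L.$$
Assume $2^{j^*}\ge b$. Let $w\ge0$ be the largest integer such that $j_0=j^*-wL$ satisfies $2^{j_0}\ge b$. We define a procedure $\mathrm{Step}(X)$ for the pieces $X$ of levels $j_0,j_0+L,\dots,j^*$.

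*Level $j_0$.* $\mathrm{Step}(X)$ makes $\lceil2^{j_0+1}/b\rceil$ passes through the roads of $X$ in a fixed order. It examines each road that it finds pending.

*Level $j+L$.* The pieces of level $j$ in $X$ are its *cells*. $\mathrm{Step}(X)$ performs $50B$ *rounds*. The rounds of $X$ are numbered $1,2,\dots$ across all calls.

Let $e\in X$ be pending at the start of round $t$. Call $e$ *$i$-old* if $t>2^i$ and the following part of its lineage lies in one piece of level $j+i$: the part from the road that was waiting at the start of round $t-2^i$ up to $e$. Call $e$ *mature* if it is $i$-old for at least $J/2$ of the $J$ values $i=12,\dots,L$.

If $q$ divides $t$, round $t$ selects all cells. Otherwise it selects the cells that contain a mature road at its start. It then calls $\mathrm{Step}(Y)$ once for each selected cell $Y$.

**Scheduled Moore-Bellman-Ford Algorithm (SMBFA)**

**Input:** a graph $G$ with all vertices reachable from $s$, a tree decomposition of width at most $k$, and a conservative OP functional $f$.

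**Output:** a tree of shortest paths.

**Process:**

1. Put $T=\{s\}$, $D[s]=0$, and $D[v]=+\infty$ for $v\ne s$.
2. While some road is pending, call $\mathrm{Step}$ on the piece of level $j^*$.
3. Output $T$.

## 5 Analysis of algorithms

**Lemma 1.** In GA we have $\kappa_j\le c_j$ for all $j$. The output is a $(1,A')$-gadget with
$$A'\ge\tfrac12e^{-5-8h/K}\,4^hAd^2 .$$
Besides $2^h$ copies of $H_0$, it has at most $45d2^h$ vertices and $O(d^22^h)$ roads.

**Proof.** The first assertion follows by induction, since $c_j$ is non-decreasing. Let $H_j$ be a $(\kappa_j,A_j)$-gadget.

Merging alone multiplies $A_j\kappa_j^2$ by 4. Pairing is applied only when $\kappa_j>c_j/2\ge4$. In that case $A_j\kappa_j^2$ is multiplied by
$$4(1-1/\kappa_j)^2\ge4(1-2/c_j)^2\ge4e^{-8/c_j}.$$
Moreover, $\sum_{j<h}8/c_j\le8h/K+\sum_{j\ge0}2^{-j/3}<8h/K+5$. Chaining gives $A'\ge A_h\kappa_h^2/2$, which is the stated bound.

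The output contains $2^{h-j-1}$ merges of copies of $H_j$. Each adds $4\kappa_j$ vertices and, with pairing, $O(\kappa_j^2)$ roads. Summing with $\kappa_j\le8d\cdot2^{j/3}$ gives the size bounds. $\square$

**Theorem 2.** Let $k\ge64$, $1\le d\le k/8$ and $n\ge50d$ be integers. There is a graph $G$ with $n$ vertices, $m=\Theta(dn)$ roads and treewidth at most $k$, and a source $s$, such that
$$Q(G,s)=\Omega\big(mn^{1-104/k}\big).$$

**Proof.** Apply GA to the gadget of Proposition 1, with $K=\lfloor k/8\rfloor\ge k/9$ and the largest $h$ satisfying $50d2^h\le n$. Let $s$ be the entry. Attach new leaves to $s$ until there are $n$ vertices. The number of roads is $\Theta(dn)$.

By induction, $H_j$ has a tree decomposition with bags of size at most $8K$, one of which contains all its entries and exits. For $H_0$ a single bag suffices. For a merge, add a bag with the $4\kappa_j$ old and the $4\kappa_j$ new entries and exits. Pairing and chaining only add roads inside such a bag. So the treewidth is less than $8K\le k$.

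Finally, $2^h>n/(100d)$ and $e^{-8h/K}\ge n^{-104/k}$. Theorem 1 and Lemma 1 give $Q(G,s)=\Omega(d^34^hn^{-104/k})=\Omega(dn^{2-104/k})$. $\square$

We turn to SMBFA. For a set $F$ of live roads, let $\mathrm{end}(F)$ be the number of its roads that no road of $F$ follows. Then $F$ splits into $\mathrm{end}(F)$ disjoint *segments*, that is, subpaths of lineages. To obtain them, choose one follower in $F$ for each road that has one.

For a piece $X$ and $F\subseteq X$, the *load* $\mathrm{load}_X(F)$ is the sum, over $e\in F$, of the number of calls of $\mathrm{Step}(X)$ that began during the waiting interval of $e$.

**Lemma 2.** Let $X$ be a piece for which $\mathrm{Step}$ is defined. At any moment outside a call of $\mathrm{Step}(X)$, every set $F\subseteq X$ of live roads satisfies
$$\mathrm{load}_X(F)\le2\,\mathrm{end}(F)+b. \tag{1}$$

**Proof.** Put $r=\mathrm{end}(F)$ and split $F$ into $r$ segments. If a segment has load $\ell$, then at least $\ell-1$ complete calls lie in the union of its waiting intervals. It suffices to show that these complete calls number at most $r+b$ over all the segments. We use induction on the level.

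At level $j_0$, each pass in such a call examines a further road of the segment. That road is now a tree road. By Proposition 3(iii), $X$ contains at most $2^{j_0}+b\le2^{j_0+1}$ tree roads. So there are at most $b$ such calls.

Now let $X$ have level $j+L$. An *occurrence* is a pair $(e,t)$ such that $e\in F$ and round $t$ of $X$ began during the waiting interval of $e$. It is a *hit* if that round selected the cell $Y$ containing $e$. Roads of $Y$ are examined only by $\mathrm{Step}(Y)$. So each hit contributes one to $\mathrm{load}_Y(F\cap Y)$.

Consider a road of $F\cap Y$ that is followed by a road of $F$ outside $Y$. It is a tree road whose head is a boundary vertex of $Y$. Different tree roads have different heads. There are at most $10B$ cells, so $\sum_Y\mathrm{end}(F\cap Y)\le r+10bB$. The induction hypothesis gives
$$\#\text{hits}\le2(r+10bB)+10bB=2r+30bB. \tag{2}$$

Fix $i\in\{12,\dots,L\}$, and cut the segments wherever they pass from one piece of level $j+i$ to another. By the same boundary argument, this gives at most $r+10bB/2^i$ parts. In each part, only the first $2^i$ occurrences can fail to be $i$-old. So at most $rB+10bB$ occurrences fail to be $i$-old.

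An occurrence that is not mature fails for more than half of the values of $i$. Hence there are at most $2rB+20bB$ such occurrences. Every mature occurrence is a hit. By (2), the total number of occurrences is at most $4rB+50bB$.

Each complete call accounts for $50B$ occurrences. So there are at most $r+b$ complete calls. $\square$

**Lemma 3.** If $X$ has level $j+L$, one call of $\mathrm{Step}(X)$ makes at most $B^2/2$ calls on its cells.

**Proof.** Suppose that $N$ cells contain a mature road at the start of round $t$. Choose one mature road in each of them. Let $F$ be the union of the longest final parts of their lineages that lie in $X$. Then $\mathrm{end}(F)\le N\le10B$. The proof of (2) applies to the rounds before $t$, and shows that $F$ has at most $50bB$ hits in those rounds.

Let $N_i$ be the number of pieces of level $j+i$ that contain a chosen road which is $i$-old. Such a piece contains at most $10\cdot2^i$ cells. Since every chosen road is mature,
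$$\sum_{i=12}^L10\cdot2^iN_i\ge NJ/2.$$

Among the rounds $t'$ with $t-2^i\le t'<t-2^{i-1}$, exactly $2^{i-1}/q$ are divisible by $q$, and these select all cells. At the start of each of them, a road of $F$ was waiting in each of the $N_i$ pieces. These ranges of rounds are disjoint for different $i$. Therefore
$$50bB\ge\sum_{i=12}^L\frac{2^{i-1}N_i}{q}\ge\frac{NJ}{40q}.$$
By the choice of $J$, this gives $N\le B/q$.

Any $q$ consecutive rounds thus make at most $10B+B$ calls. The $50B$ rounds of $\mathrm{Step}(X)$ make at most $550B^2/q\le B^2/2$ calls. $\square$

**Theorem 3.** There is an absolute constant $c>0$ such that every graph of treewidth at most $k$, $k\ge1$, satisfies $Q(G,s)=O(mn^{1-c/k})$.

**Proof.** Delete the unreachable vertices, and assume $n\ge2$. If $2^{j^*}<b$, then $k=\Omega(n)$ and $n^{c/k}=O(1)$, so EMBFA suffices. Otherwise run SMBFA.

Suppose a road is still pending after $\ell$ calls in step 2. Its lineage has one end and load $\ell$, so $\ell\le b+2$ by (1). Hence the algorithm stops after at most $b+3$ calls.

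For correctness, suppose $D[v]$ attains $m_f(v)$. At that moment $P_T[v]$ is a shortest path, and so are all its prefixes. No vertex on it is ever improved again, so $v$ stays in $T$. Now take a shortest path $(v_0,\dots,v_r)$ from $s$, and suppose $D[v_i]$ attains $m_f(v_i)$. The road $(v_i,v_{i+1})$ is then pending, and it is examined before the algorithm stops. Since $f$ is OP, this examination yields the value $m_f(v_{i+1})$. By induction, the output contains a shortest path to every vertex.

A call at level $j_0$ makes at most $(3\cdot2^{j_0}/b)(2^{j_0}m/n)$ evaluations. By Lemma 3, the total number of evaluations is at most
$$(b+3)\Big(\frac{4^L}{2}\Big)^{w}\frac{3\cdot4^{j_0}m}{bn}=O\Big(2^{-w}\,\frac{4^{j^*}m}{n}\Big)=O(2^{-w}mn).$$
Finally, $w\ge(j^*-\log b)/L-1\ge(\log n)/L-2$, and $L=O(k)$. $\square$

**Remark 1.** Given the tree decomposition, all other work in SMBFA takes polynomial time. The bound in Theorem 3 counts evaluations only.

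## 6 Applications

Theorems 2 and 3 show exactly when a bound on the treewidth improves the order of EMBFA's bound.

**Corollary 1.** Let $k=k(n)\ge64$ and $1\le d\le\min(k/8,n/50)$. Consider graphs with $n$ vertices, $O(dn)$ roads and treewidth at most $k$. The largest value of $Q$ on these graphs is $\Theta(dn^2)$ if $k=\Omega(\log n)$, and $o(dn^2)$ if $k=o(\log n)$.

The graphs of Theorem 2 are not planar. However, the strategy of GA can be carried out in the plane with little extra space. Call a gadget with one visit *flat* if it has a plane drawing with its entry and exit on the outer face.

**Lemma 4.** There is an absolute constant $C$ with the following property. If a flat $(1,A)$-gadget $H$ has at most $\nu$ vertices and $h\ge8$, then there is a flat $(1,A')$-gadget with at most $2^h(\nu+Ch^8)$ vertices and $A'\ge\frac12e^{-13}4^hA$.

**Proof.** Apply GA to $H$ with $d=1$ and $K=h$. Lemma 1 gives the stated value of $A'$. We keep the copies of $H$ and Builder's behaviour in them, and replace all the connections.

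(1) *The strategy as seen from the copies.* The copies of $H$ are the leaves of a binary tree whose inner nodes are the merges. Call a visit to a merged gadget, before pairing, a *run*. Each node has at most $2h$ runs that are not cancelled.

Apart from moves inside the copies, the strategy consists of two kinds of action.

- *Broadcast on a node $x$.* A run at $x$ begins and, through the nodes below $x$, begins visits to some of the copies below $x$. The first broadcast is on the root. Every later one directly follows the end of a visit to a copy $y$ below $x$, which completes the preceding run at $x$. At that moment no other visit below $x$ is in progress.
- *Cancellation.* A visit in progress at a node or leaf $x$ is cancelled, together with all broadcasts and visits begun within it.

We treat the end of the whole visit as one last broadcast on the root, which begins no visits.

For each copy $y$, keep a list in order of time. It contains the uncancelled broadcasts on ancestors of $y$, and the uncancelled visit to $y$ if there is one. It has at most $p=2h^2+1$ broadcasts.

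No broadcast on a proper ancestor of $x$ occurs while a visit at $x$ is in progress. Hence cancelling that visit removes only a final part of each list, and the lists behave as stacks. For the same reason, a remaining broadcast never starts from a cancelled visit. Also, the visits begun by a cancelled broadcast are cancelled with it.

(2) *The plane graph.* Draw one vertical column for each copy, in the left-to-right order of the leaves. From bottom to top, a column consists of a path of $p$ *lower slots*, the copy of $H$, and a path of $p$ *upper slots*. The highest lower slot is joined to the entry of the copy. Its exit is joined to the lowest upper slot. Since $H$ is flat, it can be drawn in a small disc in this position.

Between neighbouring columns, draw a straight line from every slot of one to every slot of the other. Turn all crossings into vertices, and make every resulting edge a road in both directions. This adds $O(p^4)=O(h^8)$ vertices per column.

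Place a new entry on the left, joined to the lowest slot of the first column. Place a new exit on the right, joined to all slots of the last column. The drawing is plane, and both new vertices lie on the outer face.

(3) *The simulation.* In column $y$, the broadcasts in the stack occupy consecutive lower slots from the bottom, until the visit to $y$ is reached. Those after the visit occupy consecutive upper slots from the bottom.

A broadcast on $x$ is realized by a *strand*. The strand joins its slots in the consecutive columns below $x$ along the straight lines. Two strands have the same vertical order in all their common columns, namely their order in time. Hence they are vertex-disjoint.

Builder grows the first strand from the new entry. When the end of a visit to $y$ causes a broadcast, that visit is on top of its stack. The new strand therefore uses the lowest upper slot of column $y$. She grows it from the exit of $y$, in both directions.

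When a broadcast begins a visit to a copy, its strand is on top of that copy's stack and occupies a lower slot. She grows from there through the free lower slots to the entry of the copy. No later strand enters this column until the visit has ended or been cancelled. If it has ended, later strands use the upper slots.

For a cancellation she prunes the corresponding strands, copies and vertical connections. By (1), nothing that remains descends from them. After the last broadcast she grows to the new exit and prunes everything off the path to it.

Every road outside the copies is used only in the turn in which its tail is added. So Blocker gains nothing by closing such roads, and the budget is unchanged. $\square$

**Theorem 4.** For every $n\ge5$ there is a planar graph $G$ with $n$ vertices, and a source $s$, such that
$$Q(G,s)\ge n^2/2^{O(\log^*n)}.$$

**Proof.** Let $A(n)$ be the largest $A$ for which a flat $(1,A)$-gadget with at most $n$ vertices exists. Proposition 1 gives $A(n)\ge1$.

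For large $n$ put $\nu=\lceil C\log^8n\rceil$ and $h=\lfloor\log(n/2\nu)\rfloor$. Then $h\ge8$, $2^h(\nu+Ch^8)\le n$ and $2^h\ge n/4\nu$. Lemma 4 yields
$$\frac{A(n)}{n^2}\ge\frac{e^{-13}}{32}\cdot\frac{A(\nu)}{\nu^2}.$$
For large $n$, two applications of the map $n\mapsto\nu$ give a number below $\log n$. So the recursion reaches a constant after $O(\log^*n)$ steps. Attach leaves to the entry to obtain $n$ vertices, and apply Theorem 1. $\square$

**Corollary 2.** Let $\mathcal C$ be a minor-closed class of undirected graphs. The following are equivalent.

(i) For some $\varepsilon>0$, we have $Q(G,s)=O(n^{2-\varepsilon})$ whenever the underlying graph of $G$ lies in $\mathcal C$.

(ii) The class $\mathcal C$ has bounded treewidth.

**Proof.** Under (ii) we have $m=O(n)$, so Theorem 3 gives (i). Robertson and Seymour [10] proved that the graphs excluding a fixed planar minor have bounded treewidth. So if (ii) fails, $\mathcal C$ contains every planar graph, and Theorem 4 contradicts (i). $\square$

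## 7 Concluding remarks

For deterministic algorithms and conservative OP functionals, we have obtained three results.

1. On graphs of treewidth at most $k$, with $k\ge64$, the number of evaluations made by EMBFA can be reduced by a factor $n^{\Omega(1/k)}$. In the worst case it cannot be reduced by more than a factor $n^{O(1/k)}$. Both statements hold up to constant factors.
2. On planar graphs the worst case cannot be reduced by more than a factor $2^{O(\log^*n)}$, although additive weights allow near-linear time there.
3. Among minor-closed classes, bounded treewidth is exactly the condition for an $O(n^{2-\varepsilon})$ bound.

Some questions remain. The constant $c$ in Theorem 3 is very small, and the best constant in the exponent is unknown. Our lower bounds do not cover randomized algorithms. We also do not know whether planar graphs require $\Omega(n^2)$ evaluations.

## References

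[1] Atalig, S., Hickerson, A., Srivastav, A., Zheng, T., Chrobak, M.: Lower bounds for adaptive relaxation-based algorithms for single-source shortest paths. ISAAC 2024; arXiv:2411.06546.

[2] Chaudhuri, S., Zaroliagis, C. D.: Shortest paths in digraphs of small treewidth. Part I: sequential algorithms. Algorithmica 27, 212-226 (2000).

[3] Cheng, C.: Extended Dijkstra algorithm and Moore-Bellman-Ford algorithm. arXiv preprint (2017).

[4] Eppstein, D.: Lower bounds for non-adaptive shortest path relaxation. arXiv:2305.09230 (2023).

[5] Fakcharoenphol, J., Rao, S.: Planar graphs, negative weight edges, shortest paths, and near linear time. J. Comput. Syst. Sci. 72, 868-889 (2006).

[6] Frederickson, G. N.: Data structures for on-line updating of minimum spanning trees, with applications. SIAM J. Comput. 14, 781-798 (1985).

[7] Hair, I. M., Li, G. Z., Li, J., Zhang, J.: Bellman-Ford in almost-linear time. arXiv:2607.19346 (2026).

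[8] Hu, J., Kozma, L.: Non-adaptive Bellman-Ford: Yen's improvement is optimal. arXiv:2402.10343 (2024, revised version).

[9] Markowsky, G., Tarjan, R. E.: Lower bounds on the lengths of node sequences in directed graphs. Discrete Math. 16, 329-337 (1976).

[10] Robertson, N., Seymour, P. D.: Graph minors. V. Excluding a planar graph. J. Combin. Theory Ser. B 41, 92-114 (1986).

[11] Tarjan, R. E.: Shortest paths. Technical report, AT&T Bell Laboratories (1981).
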